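\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\GG}{\mathbb G}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\sT}{\mathsf T}
\newcommand{\sI}{\mathsf I}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Statistical limits of dictionary learning with dependent entries:\\ a variational formula for concentrated row priors with symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayes-optimal dictionary learning, symmetric and non-symmetric, with real Gaussian noise and a rank proportional to the size of the data. The rows of the hidden factors are independent, but the entries of a row may depend on each other. The law of a row is assumed to be isotropic, and close to a Lipschitz image of a Gaussian vector that respects an almost irreducible symmetry group. This covers group sparsity and Markov supports with symmetric signs, as well as every centered i.i.d.\ prior of unit variance. For all aspect ratios and signal-to-noise ratios, we prove that the mutual information is to leading order an infimum over one scalar per factor. The potential is the mutual information of a model with Gaussian factors, plus a penalty computed from the denoising of a single row. When the factors have at least as many columns as they have rows in total, we also compute the limit of the Gaussian term from a closed system of matrix equations. With fewer columns the convergence of this term is left open.
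\end{abstract}

\section{Introduction}

Suppose that a large symmetric matrix is observed in Gaussian Wigner noise. If its law is rotationally invariant, the mutual information between signal and data is a function of the limiting spectrum. This was derived in \cite{BM,MKMZ} and proved in \cite{PBM}; see \cite{BABP} for the associated estimator and \cite{Troiani} for rectangular signals. In \emph{dictionary learning} the signal is a product, $XX^\intercal$ or $X_1X_2^\intercal$, and the prior knowledge concerns the factors. Rotational invariance is then lost, and the spectrum no longer determines the answer.

When the rank is fixed, the mutual information is given by a finite-dimensional variational formula \cite{XXT,LM}, which extends to slowly growing ranks \cite{BKR}. The \emph{linear-rank} regime is much less understood. The replica formula of \cite{KKMSZ} neglects correlations that matter \cite{MKMZ}. For i.i.d.\ entries, \cite{BCKO} conjectures a transition from a phase where the prior is irrelevant, as suggested in \cite{Sem}, to one where the factor can be recovered. That work also proves that discrete priors do matter at large signal-to-noise ratio.

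Barbier and Macris \cite{BM} aimed at a formula for priors that need be neither rotationally invariant nor factorized over the entries. Their proposal rests on a heuristic decoupling ansatz, and in the non-symmetric problem it requires both factors to be rotationally invariant.

We prove a formula for a class of non-factorized, non-invariant priors, in both problems. Consider $Y=\sqrt{\lambda/N}\,XX^\intercal+Z$, where $X\in\R^{N\times K}$ has i.i.d.\ rows whose law satisfies the isotropy, concentration and symmetry conditions of Section~\ref{sec:priors}. Let $i(s)$ be the mutual information per entry when \emph{one row} is observed in white noise at signal-to-noise ratio $s$. Then, for any fixed $s_*>\lambda$,
\[
\frac{I(X;Y)}{NK}=\inf_{\gamma\ge1}\Big\{\mathcal I^{G}_N(\gamma)+\max_{0\le s\le s_*}\Big[i(s)-\frac12\ln\Big(1+\frac s\gamma\Big)\Big]\Big\}+o(1).
\]
Here $\mathcal I_N^G(\gamma)$ is the mutual information per entry for a Gaussian factor that is known beforehand up to errors of variance $1/\gamma$. This is Result~\ref{res:main}. It holds for all aspect ratios, and with two scalars it holds for $X_1X_2^\intercal$. Result~\ref{res:limit} computes the limit of $\mathcal I_N^G$ when $K$ is at least the total number of rows. In that regime we obtain the limiting mutual information and overlap whenever $i(s)$ converges.

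The proof has three parts. A new row sees the rest of the system as a linear regression problem. In that problem an admissible prior is equivalent to the best choice of a Gaussian prior plus a penalty. Finally, submodularity shows that all rows of a factor can make the same choice.

\medskip\noindent\emph{Organization:} Section~\ref{sec:setting} gives the setting. Section~\ref{sec:linear} solves the linear problem, and Section~\ref{sec:dl} treats dictionary learning. Section~\ref{sec:gauss} evaluates the Gaussian term. Section~\ref{sec:comp} discusses earlier work and what remains open. The published facts we use are labelled (A1)--(A7) and stated in the appendix.

\medskip\noindent\emph{Notations:} $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_\op$ the operator norm and $\|\cdot\|_1$ the nuclear norm. The entrywise product is $A\circ B$, and a scalar added to a matrix is a multiple of the identity. Differential entropy is $h$, and $W_p$ is the Wasserstein distance. Brackets $\langle\cdot\rangle$ are posterior means, and \emph{replicas} are independent posterior samples. By Bayes' rule the signal is itself distributed as a replica. Positive constants $c$ and those in $O(\cdot)$ do not depend on $N$. Unspecified noises are independent and standard Gaussian.

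\section{The setting}\label{sec:setting}

\subsection{The model}

The $N$ rows of $X\in\R^{N\times K}$ are divided into a fixed number of classes $g$, of sizes $N_g$. We assume $N_g/N\to\alpha_g>0$ and $K/N\to\kappa\in(0,\infty)$. The rows are independent, and row $i$ has the law $\pi_{g(i)}$ on $\R^K$. The data are
\begin{equation}\label{model}
Y_{ik}=\sqrt{\frac{\lambda_{g(i)g(k)}}N}\,X_i\cdot X_k+Z_{ik},\qquad W=\sqrt r\,X+Z'.
\end{equation}
Here $\lambda_{gh}=\lambda_{hg}\ge0$, and $Z$ is symmetric with independent entries $Z_{ik}\sim\mathcal N(0,1+\delta_{ik})$ for $i\le k$.

One class gives symmetric dictionary learning. Two classes with $\lambda_{11}=\lambda_{22}=0$ give the non-symmetric problem, with signal $X_1X_2^\intercal$. The side information $W$ gives access to the overlap, and $r=0$ is allowed.

Fix $s_*>r+\max_g\sum_h\alpha_h\lambda_{gh}$. For $a\sim\pi_g$ and $\gamma\ge1$ set
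\begin{equation}\label{penalty}
i_g(s)=\frac1K I(a;\sqrt s\,a+z),\qquad D_g(\gamma)=\max_{0\le s\le s_*}\Big[i_g(s)-\frac12\ln\Big(1+\frac s\gamma\Big)\Big].
\end{equation}
A \emph{Gaussian row of precision $\gamma$} is a standard Gaussian row $X_i$ for which $W^\gamma_i=\sqrt{\gamma-1}\,X_i+Z_i''$ is also observed. When the rows of each class $g$ are Gaussian of precision $\gamma_g$, we write
\[
\mathcal I^G_N(\gamma)=\frac1{NK}\,I(X;Y,W\mid W^\gamma).
\]

\subsection{The priors}\label{sec:priors}

For each $K$ let $\GG\subset O(K)$ be a compact group, the same for all classes. We require it to be \emph{almost irreducible}: every symmetric matrix commuting with $\GG$ is a multiple of the identity plus a matrix of rank $o(K)$.

A law on $\R^K$ is \emph{isotropic} if it is centered with identity covariance. It is \emph{$L$-admissible} if moreover it is the law of $\sT(\omega)$, where $\omega$ is a standard Gaussian vector of any dimension and $\sT$ is $L$-Lipschitz and equivariant. Equivariance means that $\GG$ acts orthogonally on $\omega$ and $\sT(O\omega)=O\sT(\omega)$.

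\medskip\noindent\textbf{Assumption A.} \emph{Each $\pi_g$ is isotropic. For every $\varepsilon>0$ there is $L$ such that, for all large $K$, $\pi_g$ is within $W_2$-distance $\varepsilon\sqrt K$ of an $L$-admissible law.}

\medskip
Here are four examples. In the first three, the assumption follows by approximating each coordinate in $L^2$ by a bounded Lipschitz function of finitely many Gaussian variables.
\begin{enumerate}
\item I.i.d.\ centered entries of unit variance, with $\GG$ the permutations.
\item Group sparsity: entries with independent symmetric signs, multiplied by an amplitude shared within independent groups of fixed size. The group $\GG$ is generated by sign changes and the permutations that preserve the partition.
\item Entries $\epsilon_jA_j$ with independent symmetric signs, where $(A_j)$ is a stationary factor of an i.i.d.\ sequence and $\E A_j^2=1$. Functions of an irreducible aperiodic finite Markov chain are of this kind. The group $\GG$ is generated by sign changes and cyclic shifts.
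\item Isotropic, uniformly strongly log-concave laws that are invariant under an almost irreducible group. The Brenier map is Lipschitz \cite{Caf}, and equivariant because it is unique.
\end{enumerate}

\subsection{Two preliminaries}\label{sec:prelim}

\emph{Smoothing.} Replacing $\pi_g$ by an isotropic law at distance $\varepsilon\sqrt K$ changes $D_g$ and $I(X;Y,W)/NK$ by $O(\varepsilon)+o(1)$. Indeed, the diagonal of $Y$ carries $O(N\ln N)$ nats and can be dropped. If the rows are coupled independently, isotropy gives $\E(X_i\cdot X_k-X'_i\cdot X'_k)^2\le4\varepsilon^2K$ for $i\ne k$, and (A2) applies.

We may therefore assume that $\pi_g$ is admissible. With $P_\varepsilon$ the Ornstein--Uhlenbeck semigroup, we may further replace $\sT(\omega)$ by
\[
P_\varepsilon\sT(\omega)+(1-\Cov P_\varepsilon\sT)^{1/2}\omega',
\]
which is at $L^2$-distance $O(L\sqrt{\varepsilon K})$ from it. We call the resulting law \emph{smooth}. It is admissible and has two more properties.
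\begin{itemize}
\item It has an independent Gaussian summand of covariance at least $1/\gamma_*$, for any $\gamma_*\ge(1-e^{-2\varepsilon})^{-1}$.
\item Its Jacobian is $O(1)$-Lipschitz in Frobenius norm. To see this, apply Bessel's inequality $\|\nabla P_\varepsilon f\|^2\le c_\varepsilon P_\varepsilon\|f\|^2$ to a directional derivative $f$ of $\sT$.
\end{itemize}

\emph{Distance between replicas.} Suppose the data consist of Gaussian channels, one of which is $\sqrt t\,\Phi(X)+Z$ with $Z$ standard Gaussian in a Euclidean space. The \emph{residual} of a channel at $x$ is the observation minus its mean under the signal $x$. Let $H_{t'}(x)$ be minus one half of the total squared residual, when $t$ is replaced by $t'$ and the signal and noises are kept fixed. For a set $\cX$, let $F(t')=\ln\int_\cX e^{H_{t'}}$, the integral being against the prior. If $\cX$ is the whole space, $-\E F(t')$ is the mutual information at $t'$ plus a constant.

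\begin{lemma}\label{lem:dist}
Let $0<\eta\le t/2$ and $\beta>0$. Put $d=\Phi(X)-\Phi(x)$ and $e=\|Z+\sqrt t\,d\|^2-\|Z\|^2$. Outside a set of posterior probability $2e^{-\beta}$, every $x\in\cX$ satisfies
\[
\frac{F(t)-F(t+\eta)-\beta}{\eta_+}-\frac{2|e|}t\le\|d\|^2\le\frac{F(t-\eta)-F(t)+\beta}{\eta_-}+\frac{2|e|}t,
\]
where $\eta_\pm=\frac12\sqrt{t\pm\eta}\,\big|\sqrt{t\pm\eta}-\sqrt t\,\big|=\eta/4+O(\eta^2)$.
\end{lemma}

\begin{proof}
Expanding the squares gives $H_{t'}-H_t=-\frac12(\sqrt{t'}-\sqrt t)(\sqrt{t'}\|d\|^2+e/\sqrt t)$. By Markov's inequality, the set of $x\in\cX$ where this exceeds $F(t')-F(t)+\beta$ has posterior probability at most $e^{-\beta}$. Take $t'=t\pm\eta$.
\end{proof}

\section{Linear estimation with a generic design}\label{sec:linear}

\subsection{The model}

Let $a\in\R^K$ have a smooth law, with functions $i$ and $D$ as in \eqref{penalty}. For $J\succeq0$ we observe $J^{1/2}a+z$. Write $\sI(J)$ for the mutual information and $V$ for the posterior covariance of $a$, and set
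\[
\Sigma(J)=\E V,\qquad\Gamma(J)=\Sigma(J)^{-1}-J.
\]
By (A1), $\Gamma$ is increasing and $\Gamma\succeq\Gamma(0)=1$. Revealing everything but the Gaussian summand of $a$ shows that $\Gamma\preceq\gamma_*$.

A \emph{generic design} is a sequence of random symmetric matrices $J$, independent of $(a,z)$, with three properties for some constant $L$:
\begin{itemize}
\item $1/L\preceq J\preceq L$;
\item the law of $J$ is invariant under conjugation by $\GG$;
\item $J$ is an $L/\sqrt K$-Lipschitz function of a standard Gaussian vector.
\end{itemize}

\subsection{The error matrix is a resolvent}

\begin{lemma}\label{lem:res}
For a generic design let $\gamma_K(u)=K^{-1}\E\Tr\Gamma(J+u)$. Then
\[
\int_0^1\E\|\Gamma(J+u)-\gamma_K(u)\|_1\,du=o(K).
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $J$ be deterministic for now, with $1/L\preceq J\preceq L+1$. Put
\[
\chi(J)=K^{-1}\E\|V\|^2,\qquad\mathcal V(J)=K^{-2}\sup_{\|B\|_\op\le1}\Var\Tr(BV).
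\]
We claim that, uniformly in $1/L\preceq J\preceq L$,
\begin{equation}\label{avg}
\int_0^1\chi(J+u)\,du\le1,\qquad\int_0^1\mathcal V(J+u)\,du=o(1).
\end{equation}
The first bound holds because $K\chi(J+u)=-\partial_u\Tr\Sigma(J+u)$.

For the second it suffices to take $0\preceq B\preceq1$. Split the channel into independent ones with matrices $J-tB$ and $tB$, where $t=1/2L$. Apply Lemma~\ref{lem:dist} with $\Phi(a)=B^{1/2}a$, $\cX=\R^K$ and $\beta=K^{3/4}$. The variable $e$ is a difference of two chi-squared variables with $K$ degrees of freedom, hence of order $\sqrt K$. The data are a Lipschitz function of Gaussian variables, and their score has second moment at most $2K$. So $\Var F=O(K)$ by the Poincar\'e inequality.

By (A1), with probability $1-o(1)$ the quantity $\|B^{1/2}(a^1-a^2)\|^2$, for two replicas, lies in a deterministic interval of length
\[
2\Tr[\Sigma(J-\eta)-\Sigma(J+\eta)]+O(\eta K)+o(K).
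\]
Its fourth moment is $O(K^4)$, and its mean given the data is $2\Tr(BV)$. When $J$ is replaced by $J+u$, the trace above has integral at most $2\eta K$ over $u$. Letting $\eta\to0$ after $K\to\infty$ proves \eqref{avg}.

\emph{Step 2.} Put $\tilde V=V-\Sigma$ and $\mathcal K_J(\Delta)=\E[\tilde V\Delta\tilde V]$, the expectation being over the data. By (A1),
\begin{equation}\label{dGamma}
d\Gamma[\Delta]=\Sigma^{-1}\mathcal K_J(\Delta)\Sigma^{-1}.
\end{equation}
Let $\Delta$ be an independent random symmetric matrix with $\E(\Tr B\Delta)^2\le\|B\|^2/K$ for all $B$. For a fixed symmetric $A$ with eigenpairs $(a_k,e_k)$,
\begin{equation}\label{ADA}
\E\|A\Delta A\|_1\le\sum_k|a_k|\,\E\|A\Delta e_k\|\le\|A\|_1\|A\|/\sqrt K.
\end{equation}
Taking $A=\tilde V$ gives a first bound, $\E\|\mathcal K_J(\Delta)\|_1=O(K\sqrt\chi)$.

For a second bound, diagonalize the covariance of the random matrix $\tilde V$. This gives orthonormal symmetric matrices $A_k$ and weights $\mu_k\ge0$ with
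\[
\mathcal K_J(\Delta)=\sum_k\mu_kA_k\Delta A_k,\qquad\sum_k\mu_k\le\chi K.
\]
Fix $\delta>0$. The maps $\Delta\mapsto A_k\Delta A_k$ are orthonormal in Hilbert--Schmidt norm. So the sum of the terms with $\mu_k\le\delta K$ has mean squared Frobenius norm at most $\delta\chi K$.

Testing $\mathcal V$ on $B=\operatorname{sign}A_k$ gives $\mu_k\|A_k\|_1^2\le\mathcal VK^2$. Thus $\|A_k\|_1\le\sqrt{\mathcal VK/\delta}$ for the remaining terms, and \eqref{ADA} yields
\[
K^{-1}\E\|\mathcal K_J(\Delta)\|_1\le\sqrt{\delta\chi}+\chi\sqrt{\mathcal V/\delta}.
\]
Use this where $\chi\le\chi_0$, and the first bound elsewhere. Let $K\to\infty$, then $\delta\to0$ and $\chi_0\to\infty$. By \eqref{avg}, $\int_0^1\E\|\mathcal K_{J+u}(\Delta)\|_1du=o(K)$, uniformly in $J$ and in the law of $\Delta$.

\emph{Step 3.} Let $J=J(\omega)$ be a generic design and $\omega'$ an independent copy of $\omega$. Given $\omega$, the matrix $\Delta=L^{-1}dJ(\omega)[\omega']$ satisfies the hypothesis of Step 2. By \eqref{dGamma} and Pisier's inequality (A4),
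\[
\int_0^1\E\|\Gamma(J+u)-\E\Gamma(J+u)\|_1du=o(K).
\]
The matrix $\E\Gamma(J+u)$ is bounded and commutes with $\GG$. It therefore differs from $\gamma_K(u)$ by $o(K)$ in nuclear norm.
\end{proof}

\subsection{Mutual information as a function of the spectral density}

Let $J$ be a generic design with $\E\Tr J\le s_*K$. We pass to subsequences freely. We can then assume that $i$ converges and, by Gaussian concentration, that the spectral distribution of $J$ converges in probability to a law $\rho$. For a law $\nu$ on $[0,\infty)$ write
\[
\ell_\nu(\gamma)=\frac12\int\ln(1+f/\gamma)\,d\nu(f).
\]

\emph{Designs with a prescribed spectrum.} Add to $J$ an independent Gaussian Wigner matrix with entries of variance $\varepsilon^2/K$. By (A6) the sum has a limiting spectral law $\rho_\varepsilon$ whose distribution function is Lipschitz. Let $B$ be the image of the sum under this function. The limiting spectrum of $B$ is uniform on $[0,1]$.

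Fix $L'>\max(L,s_*)$. If $\nu$ has a smooth positive density on $[0,L']$, its quantile function $q_\nu$ is Lipschitz. Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm, so $q_\nu(B)+u$ is a generic design for $u>0$. Along a subsequence the limits
\[
\psi(\nu,u)=\lim K^{-1}\E\,\sI(q_\nu(B)+u)
\]
all exist. By (A1), $\psi$ is Lipschitz in $u$, and in $\nu$ for $W_1$, so it extends to all laws on $[0,L']$. Moreover $\psi(\delta_s,0)=i(s)$, and $K^{-1}\E\,\sI(J)=\psi(\rho,0)+O(\varepsilon)+o(1)$.

\emph{Concavity in $\nu$.} Restrict $\nu$ to a simplex $\sum_kw_k\nu_k$ of laws with smooth positive densities. Choose it so that $\nu_2\ne\nu_1$ dominates $\nu_1$ stochastically, and let $e$ be the direction $\nu_2-\nu_1$.

By Lemma~\ref{lem:res}, in every first derivative of $K^{-1}\E\,\sI$ we may replace $\Sigma$ by $(q_\nu(B)+u+\gamma_K)^{-1}$. The error is $o(1)$ in $L^1_{\rm loc}(dw\,du)$. The derivative in $u$ converges almost everywhere, by concavity. Hence $\gamma_K$ converges in measure to some $\gamma(w,u)\in[1,\gamma_*]$. For almost every $u$ we obtain
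\begin{equation}\label{curve}
(\partial_{w_k}-\partial_{w_l})\psi=\frac12\int\ln(\gamma+u+f)\,d(\nu_k-\nu_l)(f)\quad\text{for a.e. }w.
\end{equation}

In particular $v=\partial_e\psi$ is a function of $\gamma$ with strictly negative derivative. So $\nabla\psi=H(v)$ for a $C^1$ map $H$. Moving along $e$ increases $q_\nu$, hence $\Gamma$, hence $\gamma$. Therefore $\partial_ev$ is a nonpositive measure.

It follows that $\nabla v=\partial_eH(v)$ is a measure, so $v$ is locally of bounded variation. By (A7), $\nabla^2\psi=\zeta\otimes\nabla v$ for a Borel vector $\zeta$ with $\zeta\cdot e=1$. The Hessian is symmetric, so $\nabla v=\zeta\,\partial_ev$ and
\[
\nabla^2\psi=\zeta\zeta^\intercal\,\partial_ev\preceq0.
\]

Thus $\psi(\cdot,u)$ is concave, and at every point it has a supporting plane of the form \eqref{curve}. Let $u\to0$, enlarge the simplex, and use the compactness of $[1,\gamma_*]$. We find that every law $\nu$ on $[0,L']$ has a \emph{slope}, meaning a number $\gamma\in[1,\gamma_*]$ such that
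\begin{equation}\label{slope}
\psi(\nu',0)-\ell_{\nu'}(\gamma)\le\psi(\nu,0)-\ell_\nu(\gamma)\qquad\text{for all }\nu'.
\end{equation}

\emph{Lower bound.} Take a slope $\gamma$ at $\rho$, and $\nu'=\delta_s$ in \eqref{slope}. Maximizing over $s$ gives $\psi(\rho,0)\ge\ell_\rho(\gamma)+D(\gamma)$.

\emph{Upper bound.} Fix any $\gamma\ge1$ and put $\varphi_s=\ell_\rho-\ell_{\delta_s}$. If $\gamma'$ is a slope at $\delta_s$, then $\psi(\rho,0)\le i(s)+\varphi_s(\gamma')$. To obtain $\psi(\rho,0)\le\ell_\rho(\gamma)+D(\gamma)$, it suffices to find $s\in[0,s_*]$ and a slope $\gamma'$ at $\delta_s$ with $\varphi_s(\gamma')\le\varphi_s(\gamma)$.

The derivative $\varphi_s'(x)$ has the sign of $s-\sigma(x)$, where
\[
\sigma(x)=\Big(\int\frac{d\rho(f)}{x+f}\Big)^{-1}-x.
\]
The function $\sigma$ is increasing by Cauchy--Schwarz, and takes values in $[0,s_*]$ by Jensen. So $\varphi_0$ decreases, $\varphi_{s_*}$ increases, and each $\varphi_s$ attains its minimum over an interval at an endpoint.

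Let $S_-$ and $S_+$ be the sets of $s\in[0,s_*]$ for which $\delta_s$ has a slope $\le\gamma$, respectively $\ge\gamma$. They are closed and cover $[0,s_*]$. If $S_-$ is empty take $s=0$, and if $S_+$ is empty take $s=s_*$. Otherwise they have a common point $s$, and one of the two slopes on either side of $\gamma$ has the required property.

Letting $\varepsilon\to0$, we have proved the following.

\begin{result}[Linear estimation with a non-factorized prior]\label{res:lin}
For a smooth prior and a generic design with $\E\Tr J\le s_*K$,
\[
\frac1K\E\,\sI(J)=\min_{1\le\gamma\le\gamma_*}\Big\{\frac1{2K}\E\ln\det\Big(1+\frac J\gamma\Big)+D(\gamma)\Big\}+o(1).
\]
\end{result}

\section{Dictionary learning with non-factorized priors}\label{sec:dl}

\subsection{Stability of the posterior}

A \emph{background} is a model \eqref{model} with at most $N$ rows, each of which is smooth or is Gaussian of precision at most $\gamma_*$. We give it the extra observation $Y'=\sqrt{t/N}\,XX^\intercal+\tilde Z$, where $\tilde Z$ is a copy of $Z$. This amounts to replacing each $\lambda_{gh}$ by $\lambda_{gh}+t$.

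Write $D=(Y,Y',W,W^\gamma)$ for the data, $\mu_D$ for the posterior, and $\omega$ for the standard Gaussian vector that generates all rows and noises. A sequence of backgrounds is \emph{regular} at $(t,r)\in(0,\infty)^2$ if $N^{-2}I(X;D)$ converges near $(t,r)$ to a function that is differentiable at $(t,r)$.

\begin{lemma}\label{lem:stab}
Let $\Phi(X)$ be $X$ or $XX^\intercal/\sqrt N$. At a regular point the following hold.
\begin{enumerate}
\item[(a)] If $I(X;U\mid D)=o(N^2)$, then $\E\|\E[\Phi\mid D,U]-\E[\Phi\mid D]\|^2=o(N^2)$.
\item[(b)] For every $\varepsilon>0$ there is $L$ such that, for large $N$, $\E[\Phi\mid D]$ is within $\varepsilon N$ in $L^2$ of an $L$-Lipschitz function of $\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof the norm on symmetric matrices is divided by $\sqrt2$, so that all noises are standard. Let $\cX=\{\|x\|_\op\le c\sqrt N\}$, with $c$ so large that $X\in\cX$ with probability $1-o(1)$; see (A5). For $\delta\le1$, let $\cX_D(\delta)$ be the set of $x\in\cX$ at which the residual of each channel has squared norm within $\delta N^2$ of its dimension. This set also contains $X$ with probability $1-o(1)$.

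On $\Omega=\{\omega:X\in\cX_D(1)\}$, the residuals at any $x\in\cX$ have norm $O(N)$ and are $O(1)$-Lipschitz in $\omega$. So $H_{t'}(x)$ and $F(t')$ are $O(N)$-Lipschitz on $\Omega$. By Gaussian concentration, $F(t')$ is within $\delta N^2$ of a constant, except on a part of $\Omega$ of probability $e^{-cN^2}$.

We identify this constant. We have $\mu_D(\cX)\to1$ in probability, and the unrestricted version of $F/N^2$ is bounded in $L^2$ by Jensen's inequality. So the constant is the mean of the unrestricted $F$, up to $o(N^2)$.

Given $\varepsilon$, apply Lemma~\ref{lem:dist} to $W$ or $Y'$ with $\beta=\delta N^2$, choosing first $\eta$ and then $\delta$ small. Let $d_*$ be four times the corresponding partial derivative of the limit. By regularity, two replicas satisfy
\begin{equation}\label{expconc}
\mathbb P\Big(x^1,x^2\in\cX_D(\delta),\ \big|\|\Phi(x^1)-\Phi(x^2)\|^2-d_*N^2\big|>\varepsilon N^2\Big)\le e^{-cN^2}.
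\end{equation}

(a) Draw $x^1,x^2$ from the posterior given $(D,U)$. Then $I(x^1;x^2\mid D)=o(N^2)$, so by (A3) the event in \eqref{expconc} still has probability $o(1)$. The mean-square errors on $\Phi$ with and without $U$ are thus both $d_*N^2/2+o(N^2)$. Their difference is the quantity in (a).

(b) Let $\nu_D$ be $\mu_D$ conditioned on $\cX_D(\delta/2)$. Let $\mathcal S\subset\Omega$ be the set on which
\begin{itemize}
\item the event in \eqref{expconc} has probability at most $e^{-cN^2/2}$ given $D$;
\item $\mu_D(\cX_D(\delta/2))\ge1/2$;
\item the means of $\Phi$ under $\nu_D$ and $\mu_D$ are within $\varepsilon N$ of each other.
\end{itemize}
Then $\mathbb P(\mathcal S)\to1$.

Take $\omega,\omega'\in\mathcal S$ at distance at most $\eta'N$, with data $D,D'$. By the Lipschitz bounds, $\mu_{D'}\le2e^{O(\eta')N^2}\mu_D$ on $\cX$. For small $\eta'$, both $\nu_D$ and $\nu_{D'}$ are therefore carried by $\cX_D(\delta)$ and have density at most $e^{cN^2/8}$ with respect to $\mu_D$. So the mean of $\|\Phi(x^1)-\Phi(x^2)\|^2$ is within $2\varepsilon N^2$ of $d_*N^2$ under each of
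\[
\nu_D\otimes\nu_{D'},\qquad\nu_D\otimes\nu_D,\qquad\nu_{D'}\otimes\nu_{D'}.
\]
The first mean minus the average of the other two is the squared distance between the means of $\Phi$. Hence $\E[\Phi\mid D]$ and $\E[\Phi\mid D']$ differ by $O(\sqrt\varepsilon)N$.

On $\mathcal S$ the posterior mean has norm $O(N)$. It is thus $O(1/\eta')$-Lipschitz on a maximal $\sqrt\varepsilon\,\eta'N$-separated subset of $\mathcal S$. Extend it by Kirszbraun's theorem and project on a ball of radius $O(N)$. The extension is within $O(\sqrt\varepsilon)N$ of the posterior mean on $\mathcal S$, and hence in $L^2$.
\end{proof}

\subsection{A new row sees a linear channel}

From now on $x=X/\sqrt N$. Let $\cD$ consist of the data of a background, an observation of $\sqrt\varrho\,X$ in white noise, and any further observations of $X$ that do not involve $\varrho$ or that noise. Put
\[
m=\E[x\mid\cD],\qquad\tilde x=x-m,\qquad C=\E[\tilde x\tilde x^\intercal\mid\cD].
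\]
Let $a$ be an independent row, smooth or standard Gaussian. Let $\Theta$ be a bounded diagonal matrix and $u\ge0$ a bounded number.

\begin{lemma}\label{lem:clt}
The conditional entropies, given $\cD$, of
\[
(\Theta xa+z,\ \sqrt u\,a+z')\qquad\text{and}\qquad(\Theta ma+\Theta C^{1/2}z''+z,\ \sqrt u\,a+z')
\]
differ by $o(N)$ on average over $\varrho\in[0,N^{-1/5}]$. The error is uniform in the background, in the further observations and in $u$.
\end{lemma}

\begin{proof}
All estimates below are averaged over $\varrho$. Operator norms of $x$, $m$ and $C$ have bounded moments, by (A5).

\emph{Step 1: a Stein kernel.} Write $a=\sT(\omega_0)$ and set
\[
\Xi=\Big(\int_0^\infty e^{-s}P_s\nabla\sT\,ds\Big)\nabla\sT^\intercal.
\]
Gaussian integration by parts gives $\E[a\,\varphi(a)]=\E[\Xi\nabla\varphi(a)]$, as in \cite{Cha}. In particular $\E\Xi=1$. Since the law is smooth, $\Xi$ is bounded in operator norm and Lipschitz in Frobenius norm. So $\Var\Tr(B\Xi)=O(\|B\|^2)$.

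Put $\cD'=(\cD,\omega_0)$. Applying this bound to each entry gives
\begin{equation}\label{kernel}
\E\big\|\E[\tilde x\,\Xi\,\tilde x^\intercal\mid\cD']-C\big\|^2\le c\,\E\|\Cov(x\mid\cD)\|^2=O(N^{1/5}).
\end{equation}
The last step uses $N\E\|\Cov(x\mid\cD)\|^2=-\partial_\varrho\E\|\tilde x\|^2$, from (A1).

\emph{Step 2: little information has little effect.} Let $U$ satisfy $I(x;U\mid\cD')=O(N)$, and let $\Psi(x)$ be $x$ or $x\Xi x^\intercal$. We claim that
\begin{equation}\label{little}
\E\|A\|^2=o(N),\qquad A=\E[\Psi\mid\cD',U]-\E[\Psi\mid\cD'].
\end{equation}
Let $\eta=N^{-3/10}$, and let $x^+$ be $x$ plus independent Gaussian noise of variance $1/(N\eta)$ per entry. Let $\hat\Psi$ be the unbiased estimator of $\Psi(x)$, namely $x^+$ or $x^+\Xi x^{+\intercal}-\Tr\Xi/(N\eta)$. For a fixed matrix $A_0$ with $\|A_0\|=O(\sqrt N)$, and for $\|x\|_\op=O(1)$, the Hanson--Wright inequality (A4) gives
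\begin{equation}\label{HW}
\mathbb P\big(|\Tr A_0^\intercal(\hat\Psi-\Psi(x))|>\varepsilon N\big)\le e^{-c_\varepsilon N^{6/5}}.
\end{equation}
This applies to $A_0=A$, which is independent of the new noise.

Now draw $x'$ from the posterior given $(\cD',x^+)$, independently of $U$. The triple $(\cD',x',x^+)$ has the law of $(\cD',x,x^+)$. So \eqref{HW} would hold for $A$ and $x'$ if $U$ were independent of $(x',x^+)$ given $\cD'$. By data processing, $I(U;x',x^+\mid\cD')=O(N)$. By (A3) the event therefore has probability $o(1)$ under the true law.

Consequently $\Tr A^\intercal(\Psi(x)-\Psi(x'))=o(N)$ in probability, and in mean by the moment bounds. This gives
\[
\E\|A\|^2=\E\Tr A^\intercal\big(\E[\Psi\mid\cD',x^+]-\E[\Psi\mid\cD']\big)+o(N).
\]
The mean square of the last difference is the increment from $\varrho$ to $\varrho+\eta$ of $\E\|\E[\Psi\mid\cD']\|^2$. That function is increasing and $O(N)$, so the increment averages to $O(N^{9/10})$. Cauchy--Schwarz proves \eqref{little}.

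\emph{Step 3: interpolation.} For $\theta\in[0,1]$ let
\[
V_\theta=\big(\Theta(ma+\sqrt\theta\,\tilde xa+\sqrt{1-\theta}\,C^{1/2}z''),\ \sqrt u\,a\big).
\]
Let $f$ be a $1$-Lipschitz function, which may depend on $\cD$, and let $\hat f=f*\mathcal N(0,\frac12)$. Bessel's inequality gives $\|\nabla^2\hat f\|=O(1)$. Let $U$ be $V_\theta$ plus white noise of variance $\frac12$. Then $I(x;U\mid\cD')\le\E\|\Theta\tilde xa\|^2=O(N)$.

Integration by parts in $a$ and $z''$ gives
\[
\frac d{d\theta}\E\hat f(U)=\frac1{2\sqrt\theta}\E\Tr\big[\nabla^2\hat f(U)\,\mathsf M\big],\qquad
\mathsf M=\begin{pmatrix}\Theta[\tilde x\,\Xi m^\intercal+\sqrt\theta(\tilde x\,\Xi\tilde x^\intercal-C)]\Theta&\sqrt u\,\Theta\tilde x\,\Xi\\0&0\end{pmatrix}.
\]
By \eqref{kernel} and \eqref{little}, $\E\|\E[\mathsf M\mid\cD',U]\|=o(\sqrt N)$, uniformly in $\theta$. The two conditional laws in the lemma are thus at mean $W_1$-distance $o(\sqrt N)$. Their fourth moments are $O(N^2)$, so the same holds for $W_2$ in mean square. We conclude by (A2).
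\end{proof}

\subsection{Replacing the rows by Gaussian ones}

Let the $\pi_g$ be smooth. Let $(t,r)$ range over a small box in $(0,\infty)^2$ on which $s_*>r+t+\max_g\sum_h\alpha_h\lambda_{gh}$. For any background write
\[
\mathcal J=I(X;Y,Y',W\mid W^\gamma).
\]
This is the conditional entropy of $(Y,Y',W)$ minus the entropy of the noise.

\emph{Adding a block.} Take a sequence of backgrounds that is regular at $(t,r)$. Add $n$ rows of class $g$, with $n$ of order $N^{9/10}$. Let $m,C$ now denote the posterior moments given $D$ alone, and put
\[
\Theta=\operatorname{diag}\big(\sqrt{\lambda_{g\,g(k)}+t}\big)_k,\qquad J=m^\intercal\Theta(1+\Theta C\Theta)^{-1}\Theta m+r,\qquad\ell(\gamma)=\frac{\E\ln\det(1+J/\gamma)}{2K}.
\]
We claim that $\mathcal J$ increases by $\frac n2\E\ln\det(1+\Theta C\Theta)+nK\psi+o(nN)$, where
\begin{equation}\label{block}
\psi=\begin{cases}\ell(\gamma)&\text{for Gaussian rows of precision }\gamma\le\gamma_*,\\[2pt]
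\min_{1\le\gamma\le\gamma_*}\{\ell(\gamma)+D_g(\gamma)\}&\text{for rows of law }\pi_g.\end{cases}
\end{equation}

The entries of $Y$ and $Y'$ with both indices in the block contribute $O(n^2)$. The observation at strength $\varrho\le N^{-1/5}$ contributes $O(N^{9/5})$. Both are $o(nN)$, so we drop the former and include the latter.

Expand the entropy of the new rows' data by the chain rule, and apply Lemma~\ref{lem:clt} to each term. The data of the earlier new rows play the role of the further observations. Together with the $\varrho$-observation they carry $o(N^2)$ nats about the background. By Lemma~\ref{lem:stab}(a) we may therefore use the same $m,C$ in all terms.

Each row then contributes $\frac12\E\ln\det(1+\Theta C\Theta)$, plus the information in the linear channel with matrix $J$. For a Gaussian row the latter is $K\ell(\gamma)$. For a row of law $\pi_g$ it is $\E\,\sI(J)$.

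It remains to approximate $J$ by generic designs. By Lemma~\ref{lem:stab}(b), $m$ and $\E[xx^\intercal\mid D]$ are within $\varepsilon\sqrt N$ of $O(N^{-1/2})$-Lipschitz functions of $\omega$. Project the approximation of $m$ on an operator-norm ball, and the resulting approximation of $C$ on the positive part of such a ball. On these sets $J$ is a Lipschitz function of $(m,C)$.

The group $\GG$ acts orthogonally on $\omega$, and $J(O\omega)=OJ(\omega)O^\intercal$. Averaging the approximation of $J$ over $\GG$ makes it equivariant, without increasing its error or its Lipschitz constant. This produces a generic design within $O(\varepsilon K)$ of $J$ in mean nuclear norm. Finally,
\[
\E\Tr J/K\le r+t+\sum_h\alpha_h\lambda_{gh}+o(1)<s_*.
\]
Result~\ref{res:lin} applies, and $\varepsilon\to0$ proves \eqref{block}.

\emph{Exchanging all the blocks.} Divide each class into blocks of sizes between $N^{9/10}/2$ and $N^{9/10}$. Replace the first $k$ blocks by Gaussian rows, with one precision in $[1,\gamma_*]$ per block, and define
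\[
f_k(t,r)=\min\Big\{\mathcal J+K\sum_{i\ \rm replaced}D_{g(i)}(\gamma_i)\Big\},
\]
the minimum being over these precisions. By (A1), $f_k/N^2$ is concave and Lipschitz, uniformly in $k$ and $N$. Also $|f_k-f_{k-1}|=O(N^{19/10})$. We claim that
\begin{equation}\label{step}
\max_k\iint|f_k-f_{k-1}|\,dt\,dr=o(N^{19/10}).
\end{equation}

Take any sequence $k=k_N$, and a subsequence along which $f_k/N^2$ converges to a function $f$. Then $f_{k-1}/N^2$ has the same limit. Fix a point where $f$ is differentiable, and a minimizer for either $f_k$ or $f_{k-1}$ at this point. Remove the $k$th block from it.

The resulting backgrounds are regular along subsequences. Indeed, keep the precisions fixed and let $(t,r)$ vary. Any limit of the normalized objective is concave, lies above $f$, and touches $f$ at our point. It is therefore differentiable there. It differs from the limit of $N^{-2}I(X;D)$ by a constant.

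We can thus use \eqref{block} to put the block back in either form. Starting from a minimizer for $f_{k-1}$ and choosing the best $\gamma$ gives $f_k\le f_{k-1}+o(N^{19/10})$. Starting from a minimizer for $f_k$ gives the reverse inequality. Dominated convergence proves \eqref{step}.

Summing over the $O(N^{1/10})$ blocks shows that the first and last $f_k$ differ by $o(N^2)$ in $L^1$ of the box. By equicontinuity this holds pointwise, including at $t=0$ and at $r=0$.

\emph{One precision per class.} When all rows are Gaussian, allow each row its own precision $\gamma_i$. We have $\mathcal J=I(X;D)-I(X;W^\gamma)$, and the second term is a sum over rows. So (A1) gives, for $i\ne k$,
\[
\partial_{\gamma_i}\partial_{\gamma_k}\mathcal J=-\tfrac12\E\|\Cov(X_i,X_k\mid D)\|^2\le0.
\]
The objective is therefore submodular, and the coordinatewise maximum of two minimizers is a minimizer \cite{Topkis}. The objective is also invariant under permutations within classes. The maximum of all permuted copies of a minimizer is then a minimizer that is constant on each class.

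Finally, (A2) shows that $\mathcal I_N^G$ is equicontinuous in $(1/\gamma_g)_g$ on the closed unit cube, and the same is clear for $D_g$. So we can let $\gamma_*\to\infty$. Section~\ref{sec:prelim} removes the smoothness of the priors. This proves our main result.

\begin{result}[Variational formula for dictionary learning]\label{res:main}
Under Assumption A, for every $\kappa>0$, all $\lambda_{gh}\ge0$ and every $r\ge0$, the mutual information of model \eqref{model} satisfies
\[
\frac{I(X;Y,W)}{NK}=\inf_{\gamma_g\ge1}\Big\{\mathcal I_N^G(\gamma)+\sum_g\alpha_gD_g(\gamma_g)\Big\}+o(1).
\]
\end{result}

\noindent\emph{Remark 1:} The dependence between the entries of a row enters only through the curve $i_g$. Two priors satisfying Assumption A and having the same curve give the same mutual information to leading order.

\medskip\noindent\emph{Remark 2:} Since $i_g(s)\le\frac12\ln(1+s)$, we have $D_g(1)=0$. At $r=0$ the choice $\gamma=1$ therefore gives the value for rotationally invariant Gaussian factors. The prior is irrelevant exactly when this choice is asymptotically optimal.

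\section{A more explicit case: at least as many columns as rows}\label{sec:gauss}

\subsection{Closed equations for Gaussian factors}

Let all rows be Gaussian, and merge $W$ and $W^\gamma$ into one observation of total precision $p_g=\gamma_g+r$. Let $\Pi_g$ be the projection on the rows of class $g$. Define
\[
P=\sum_gp_g\Pi_g,\qquad\Theta_{ik}=\sqrt{\lambda_{g(i)g(k)}},\qquad\Theta_g=\sum_h\sqrt{\lambda_{gh}}\,\Pi_h.
\]
Then $\Theta\circ A=\sum_g\Theta_gA\Pi_g=\sum_g\Pi_gA\Theta_g$. After division by $\sqrt N$ the data are $y=\Theta\circ xx^\intercal+z$ and $w=(P-1)^{1/2}x+z'$. With $b=(P-1)^{1/2}w$, the posterior density is proportional to
\[
\exp N\Tr\big[b^\intercal x-\tfrac12x^\intercal Px-\tfrac14(y-\Theta\circ xx^\intercal)^2\big].
\]

For $m\in\R^{N\times K}$ and $C\succeq0$ put
\begin{gather*}
S=C+mm^\intercal,\qquad\xi=y-\Theta\circ S,\qquad T_g=1+\Theta_g(C+mm^\intercal/p_g)\Theta_g,\\
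Q=P-\Theta\circ\xi+\sum_g\alpha_g\Theta_gT_g^{-1}\Theta_g,\qquad R=P-\Theta\circ\xi+\sum_g\frac{\alpha_g}{p_g}\Theta_gT_g^{-1}\Theta_g.
\end{gather*}
We show that the posterior moments $m=\langle x\rangle$ and $C=\langle\tilde x\tilde x^\intercal\rangle$ solve, asymptotically,
\begin{equation}\label{TAP}
QC=\kappa,\qquad Rm=b.
\end{equation}
For these moments $\xi=\langle z\rangle$. Write $\tilde z=z-\xi$ and
\begin{gather*}
G_g=\frac{N_g+\Pi_g}N-\langle\tilde z\Pi_g\tilde z\rangle,\qquad\chi=\|\Cov(x\mid y,w)\|+\|\Cov(xx^\intercal\mid y,w)\|,\\
E_g=\langle\tilde z\Pi_gx\tilde x^\intercal\rangle+G_g\Theta_gC,\qquad E'_g=\langle\tilde z\Pi_g\tilde x\rangle+G_g\Theta_gm/p_g.
\end{gather*}

\begin{lemma}\label{lem:ibp}
$\E\|E_g\|^2+\E\|E_g'\|^2=O\big(\sqrt N\,(\E\chi^2)^{3/4}\big)$.
\end{lemma}

\begin{proof}
Covariances are taken under the posterior, and $\Lambda$ denotes random variables whose moments are all bounded. Let $\partial_{ln}$ be the derivative in $y$ along $e_le_n^\intercal+e_ne_l^\intercal$. For a polynomial $f(x)$,
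\[
\partial_{ln}\langle f\rangle=-N\Cov(f,z_{ln}),\qquad\partial_{w_{lj}}\langle f\rangle=N\sqrt{p_{g(l)}-1}\,\Cov(f,x_{lj}).
\]
In particular,
\begin{equation}\label{div}
\sum_{l\in g}\partial_{ln}\xi_{kl}=N(G_g)_{kn}.
\end{equation}

Let $U$ be $E_g$ or $E_g'$. It is a polynomial in posterior means of matrix monomials $f$ in $x$, $x^\intercal$ and the $\Pi_h$. We have
\[
\|\Cov(f,f')\|^2\le\|\Cov f\|\,\|\Cov f'\|,\qquad\|\Cov f\|\le\langle\|f\|^2\rangle\le\Lambda N.
\]
Hence $\chi\le\Lambda N$, and the Jacobian of $U$ in $(y,w)$ satisfies $\|\nabla U\|\le\Lambda N^{3/2}\chi^{1/2}$.

Take $U=E_g$. In $\E\sum U_{kk'}\tilde z_{kl}\,x_{lj}\,\tilde x_{k'j}$, with $l$ in class $g$, regard $x$ as the true signal. Integrate by parts in $x_{lj}$ with the noises fixed. This replaces $x_{lj}$ by the operator
\[
\frac1N\Big(\partial_{x_{lj}}+\sum_n(\Theta_gx)_{nj}\partial_{ln}+\sqrt{p_g-1}\,\partial_{w_{lj}}\Big).
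\]
Recall that $\langle\tilde x\rangle=\langle\tilde z\rangle=0$. There are three contributions.
\begin{itemize}
\item Acting on $\tilde z_{kl}$, the operator gives $-\E\Tr U^\intercal G_g\Theta_gC$, by \eqref{div}.
\item Acting on $\tilde x_{k'j}$, it gives $\E\sum U_{kk'}(\Theta_g)_{nn}\Cov(z_{kl},x_{nj})\Cov(x_{k'j},z_{ln})$. By Cauchy--Schwarz this is at most $\E[\Lambda\chi^2]$.
\item Acting on $U$, it pairs $\nabla U/N$ with $\Cov(z,\Theta_gx\tilde x^\intercal)$ and $\Cov(z,x)$. This is at most $\sqrt N\,\E[\Lambda\chi^{3/2}]$.
\end{itemize}
So $\E\|E_g\|^2\le\sqrt N\,\E[\Lambda\chi^{3/2}]$, and H\"older's inequality gives the bound.

For $U=E_g'$, integrate by parts in $\E\sum U_{kj}\tilde z_{kl}x_{lj}$ with $w$ and $z$ fixed. Given $w$, the variable $x_{lj}$ is Gaussian with variance $1/(Np_g)$, and its mean does not contribute. The derivative of $\tilde z$ gives $-\E\Tr U^\intercal G_g\Theta_gm/p_g$, and the derivative of $U$ is bounded as before.
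\end{proof}

By (A1), $\E\chi^2$ is $O(1)$ on average when all $\lambda_{gh}$ are shifted by $t$ and all $p_g$ by $u$, with $(t,u)$ in a bounded set. So $E_g$ and $E'_g$ are $o(\sqrt N)$ for most parameters. Write $\approx$ for equality up to such errors. Since $\Pi_g\tilde z=-\Pi_g(xx^\intercal-S)\Theta_g$,
\[
\alpha_g-G_g\approx\langle\tilde z\Pi_g\tilde z\rangle=-\big(\langle\tilde z\Pi_g\tilde x\rangle m^\intercal+\langle\tilde z\Pi_gx\tilde x^\intercal\rangle\big)\Theta_g\approx G_g(T_g-1).
\]
Thus $G_g\approx\alpha_gT_g^{-1}$. Integration by parts under the posterior gives the exact identities
\[
Pm-b=\langle(\Theta\circ z)x\rangle,\qquad PC-\langle(\Theta\circ z)x\tilde x^\intercal\rangle=K/N.
\]
Substituting $\Theta\circ z=\Theta\circ\xi+\sum_g\Theta_g\tilde z\Pi_g$ turns them into $Rm\approx b$ and $QC\approx\kappa$.

\subsection{Uniqueness of the solution}

Equations \eqref{TAP} make sense in any von Neumann algebra with a faithful finite trace $\tau$ and projections for the row classes and the columns. Transposes are then read as adjoints.

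\begin{lemma}\label{lem:uniq}
If $\kappa\ge1$, then \eqref{TAP} has at most one solution with $C\succeq0$ in such an algebra.
\end{lemma}

\begin{proof}
For positive invertible $A,A'$ let $\Delta=A-A'$ and $A_s=A'+s\Delta$, and put
\[
d(A,A')=-\tau\big(\Delta(A^{-1}-A'^{-1})\big)=\int_0^1\tau\big((A_s^{-1/2}\Delta A_s^{-1/2})^2\big)ds.
\]
For any bounded $U$, the operators $(1+UA_sU^*)^{-1/2}UA_s^{1/2}$ have norms uniformly less than one. Hence, for some $\vartheta<1$,
\begin{equation}\label{dpi}
d(1+UAU^*,1+UA'U^*)\le\vartheta\,d(A,A').
\end{equation}

Take two solutions, and let $\Delta$ denote their differences. Both $C$ and $C'$ are invertible. Equations \eqref{TAP} give
\[
\tau(\Delta Q\,\Delta C)=-\kappa\,d(C,C'),\qquad\tau\big(\Delta R\,\Delta(mm^*)\big)=-\tau\big(\Delta m^*(R+R')\Delta m\big).
\]
By the definitions of $Q$ and $R$, the two left-hand sides add up to $\tau((\Theta\circ\Delta S)^2)-\sum_g\alpha_gd(T_g,T_g')$. Therefore
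\[
\sum_g\alpha_gd(T_g,T_g')\ge\kappa\,d(C,C')+\tau\big(\Delta m^*(R+R')\Delta m\big).
\]
Since $\Theta_gT_g^{-1}\Theta_g\preceq C^{-1}$ and $\kappa\ge1=\sum_g\alpha_g$,
\[
R=\kappa C^{-1}-\sum_g\alpha_g\Big(1-\frac1{p_g}\Big)\Theta_gT_g^{-1}\Theta_g\succeq\sum_g\frac{\alpha_g}{p_g}\,C^{-1}.
\]
Now set
\[
M_g=\begin{pmatrix}C+mm^*/p_g&m/\sqrt{p_g}\\m^*/\sqrt{p_g}&1\end{pmatrix}.
\]
Block inversion gives $d(M_g,M_g')=d(C,C')+p_g^{-1}\tau(\Delta m^*(C^{-1}+C'^{-1})\Delta m)$. We have thus shown that
\[
\sum_g\alpha_gd(T_g,T_g')\ge\sum_g\alpha_gd(M_g,M_g').
\]
But $T_g=1+UM_gU^*$ with $U=(\Theta_g\ \ 0)$. So \eqref{dpi} forces $M_g=M_g'$.
\end{proof}

\subsection{The limiting formula}

Assume $\kappa\ge1$. At finite $N$, \eqref{TAP} are the critical point equations of
\begin{equation}\label{potential}
\Tr\Big[b^\intercal m-\frac12PS-\frac14\xi^2+\frac\kappa2\ln C-\frac12\sum_g\alpha_g\ln T_g\Big].
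\end{equation}
This function tends to $-\infty$ at infinity and as $C$ becomes singular. So it has a maximizer $(m_N,C_N)$, which is the unique solution.

This solution is bounded in operator norm. Test $QC+Rmm^\intercal=\kappa+bm^\intercal$ on a unit vector $e$ supported in one class. The terms containing $T_g$ contribute $\alpha_ge^\intercal(1-T_g^{-1})e\ge0$. Also $e^\intercal(\Theta\circ\xi)Se=\xi e\cdot(ye-\xi e)\le\|y\|_\op^2/4$. Hence
\[
e^\intercal Se\le\kappa+\tfrac14\|y\|_\op^2+\|b\|_\op(e^\intercal Se)^{1/2}.
\]

By (A5) and (A6), $y$ and $b$ are bounded with high probability, and the normalized traces of polynomials in $y,b,b^\intercal,\Pi_g$ converge in probability to constants. Consider two sequences of realizations with these properties. Suppose that each comes with bounded matrices $(m,C)$ solving \eqref{TAP} up to $o(\sqrt N)$.

Their tracial ultraproducts are exact solutions in two algebras that contain the same copy of the algebra generated by $y,b,\Pi_g$. Embed both in the amalgamated free product over this copy \cite{VDN}. By Lemma~\ref{lem:uniq} the two solutions coincide. It follows that the deterministic limit in probability
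\begin{equation}\label{v}
v(p)=\lim_{N\to\infty}K^{-1}\Tr C_N
\end{equation}
exists. The argument allows convergent sequences of parameters, so $v$ is continuous in $p$ and $\lambda$. It also applies to the posterior moments. So the mean-square error per entry of $X$ converges to $v$, in measure with respect to the shifts $(t,u)$.

Integrate the relation (A1) between information and mean-square error over $u\in[0,u_0]$. By (A2), the information that remains in $Y$ at precision $p+u_0$ is $O(N^2/\sqrt{u_0})$. Let $u_0\to\infty$, and remove $t$ by continuity. This gives
\[
\frac{I(X;Y\mid w)}{NK}\longrightarrow\iota(p)=\frac12\int_0^\infty\Big(\sum_g\frac{\alpha_g}{p_g+u}-v(p+u)\Big)du.
\]
So $\mathcal I_N^G(\gamma)\to\iota(\gamma+r)+\frac12\sum_g\alpha_g\ln(1+r/\gamma_g)$, uniformly in $\gamma$ by equicontinuity. We insert this in Result~\ref{res:main}. The statement on the overlap then follows from (A1) and concavity in $r$.

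\begin{result}[Limiting mutual information and overlap]\label{res:limit}
Suppose that Assumption A holds, that $\kappa\ge1$, and that each $i_g$ converges pointwise. Define $D_g$ from these limits, and $v$ by \eqref{potential} and \eqref{v}. Then, for all $\lambda_{gh}\ge0$ and $r\ge0$, $I(X;Y,W)/NK$ converges to
\[
\mathcal I(r)=\inf_{\gamma_g\ge1}\Big\{\iota(\gamma+r)+\sum_g\alpha_g\Big[\frac12\ln\Big(1+\frac r{\gamma_g}\Big)+D_g(\gamma_g)\Big]\Big\}.
\]
For all but countably many $r>0$, the overlap $\E\Tr(\E[X\mid Y,W]\,X^\intercal)/NK$ converges to $1-2\mathcal I'(r)$.
\end{result}

\subsection{A sanity check: the Wishart signal}

Take one class and $p=1$, so that $b=m=0$. At a point $y$ in the bulk of the spectrum, the boundary value $G$ of the Stieltjes transform of the data satisfies
\[
y=G+\frac1G+\frac{\kappa\sqrt\lambda}{1-\sqrt\lambda\,G}.
\]
The real and imaginary parts of this equation say that
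\[
\xi=2\operatorname{Re}G,\qquad T=|G|^{-2},\qquad C=\kappa\,|1-\sqrt\lambda\,G|^{-2}
\]
solve \eqref{TAP}. Thus $C=(y-2\operatorname{Re}G)/\sqrt\lambda$, which is the rotationally invariant estimator of \cite{BABP}.

\section{Comparison to previous works, conclusion and open problems}\label{sec:comp}

Results~\ref{res:main} and~\ref{res:limit} replace the spectral replica formulas of \cite{BM}, and do not confirm them. For a Gaussian prior the ansatz of \cite{BM} leads to $\E\exp(\lambda\|X^\intercal X'\|^2/2N)$, with $X'$ an independent copy of $X$, and this is infinite for every $\lambda>0$.

Compared with \cite{PBM} we do not need rotational invariance. Compared with \cite{BKR} the rank is linear and the entries may be dependent. The i.i.d.\ priors of \cite{BCKO} are the first example of Section~\ref{sec:priors}. For Gaussian factors and noise, \eqref{TAP} is a closed system of the Thouless--Anderson--Palmer type; such equations were constructed perturbatively in \cite{MKMZ}.

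Several ideas come from earlier work.
\begin{itemize}
\item Adding rows to a growing-rank model is the cavity scheme of \cite{BKR,BCKO}. Lemma~\ref{lem:clt} is a conditional central limit theorem in the spirit of \cite{RP}.
\item Matching a prior with a Gaussian one is the principle of expectation consistency \cite{OW}. The monotonicity of $\Gamma$ is the single-crossing property of \cite{GWSV}.
\item For i.i.d.\ priors and rotationally invariant designs, Result~\ref{res:lin} is a form of the known replica formula. It was proved for a class of designs in \cite{BMMK} and at high temperature in \cite{LFSW}.
\item Our use of supporting planes is modelled on the convex selection principle of \cite{CMX}.
\item The identities of Lemma~\ref{lem:ibp} were suggested by Voiculescu's calculus of conjugate variables \cite{Voi}.
\end{itemize}

Three questions remain open. First, for $\kappa<1$ we have not proved that $\mathcal I_N^G$ converges. This range includes non-symmetric dictionary learning with more samples than atoms. Result~\ref{res:main} and Lemma~\ref{lem:ibp} hold there, but we have no substitute for Lemma~\ref{lem:uniq}. Second, without the symmetry in Assumption A the parameter $\gamma$ should become a matrix, and our two order arguments no longer apply. Third, we have treated only real matrices and Gaussian noise.

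\appendix
\section{Standard facts}

\noindent\textbf{(A1)} \cite{GSV,PP} Let a random vector with finite fourth moment be observed as $J^{1/2}a+z$, possibly with other data independent of $z$. Let $V$ be its posterior covariance and $\Sigma=\E V$. The mutual information has differential $\frac12\Tr(\Sigma\Delta)$ in $J$, and $d\Sigma[\Delta]=-\E[V\Delta V]$. In particular the mutual information is concave in $J$. Processing an additional channel linearly gives $\Sigma(J+\Delta)^{-1}\succeq\Sigma(J)^{-1}+\Delta$ for $\Delta\succeq0$.

\smallskip\noindent\textbf{(A2)} \cite{PW} For random vectors $A,B\in\R^n$ and an independent standard Gaussian vector $z$,
\[
|h(A+z)-h(B+z)|\le c\,(n+\E\|A\|^2+\E\|B\|^2)^{1/2}\,W_2(A+z,B+z).
\]

\smallskip\noindent\textbf{(A3)} For probability measures $\mathbb P,\mathbb Q$ and an event $E$, data processing gives
\[
\mathbb P(E)\ln(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2.
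\]

\smallskip\noindent\textbf{(A4)} \cite{Pis,Ver} Let $\omega,\omega'$ be independent standard Gaussian vectors. We use Gaussian concentration, the Gaussian Poincar\'e inequality, and two further bounds. A Lipschitz map $F$ into a finite-dimensional space with any norm $|\cdot|$ satisfies
\[
\E|F-\E F|\le\frac\pi2\,\E|dF(\omega)[\omega']|.
\]
For a matrix $A$,
\[
\mathbb P(|\omega^\intercal A\omega-\Tr A|>s)\le2\exp\big(-c\min(s^2/\|A\|^2,\ s/\|A\|_\op)\big).
\]

\smallskip\noindent\textbf{(A5)} \cite{Ver} If the rows of $X$ are independent, isotropic and uniformly sub-Gaussian, then $\|X\|_\op\le c(\sqrt N+\sqrt K+s)$ with probability at least $1-2e^{-s^2}$. Admissible laws are sub-Gaussian. The same bound holds for $Z$.

\smallskip\noindent\textbf{(A6)} \cite{AGZ,Bia} Independent Gaussian Wigner matrices are asymptotically free, in probability, from each other and from independent bounded matrices with a limiting joint law. Rectangular Gaussian matrices are corners of such matrices. The free convolution of any law with a semicircle law has a bounded density.

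\smallskip\noindent\textbf{(A7)} \cite[Theorem 3.96]{AFP} If $v$ is a bounded scalar function of locally bounded variation and $H$ is $C^1$, then $\nabla(H(v))=\zeta\otimes\nabla v$ as measures, for a bounded Borel function $\zeta$.

\end{document}
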